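\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\V}{\mathcal V}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\trdeg}{trdeg}

\title{Exact Data Reconstruction from End-to-End Trained Deep ReLU Networks,
with Polynomial-Time Recovery Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for reconstructing a training set from trained weights typically require the model to be linear in its parameters, or training to end at a stationary point. Most of them also leave a nonconvex search problem unsolved. We remove these restrictions for ReLU networks with at least two hidden layers. Suppose that such a network is initialized with Gaussian weights and that all its layers are trained by $T$ steps of gradient descent on $n$ samples with separation $\Delta$. We give a polynomial-time algorithm that reads the initial and final weights of the first two layers and, with high probability, returns exactly the training inputs. The required width is polynomial in $n$, $T$, $1/\Delta$, the depth and the number of outputs. It does not depend on the input dimension, the loss, the step sizes or the initialization scale, so the result covers feature learning. The proof has two parts. A transcendence degree argument shows that the features at initialization survive in the row space of the second-layer weight change, however far the weights move. A decoding algorithm then finds the ReLU feature vectors contained in an arbitrary low-dimensional subspace. The guarantees are for exact arithmetic.
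\end{abstract}

\section{Introduction}
A model trained on private data is often released with its weights. A data reconstruction attack tries to compute the training samples from these weights. To assess this threat, one needs to know whether ordinary training leaves the samples in the weights, and whether an efficient attacker can extract them.

Most attacks invert an equation that writes the weights, or their change, as a combination of per-sample gradients at a single parameter value. Haim et al.\ \cite{haim} and Buzaglo et al.\ \cite{buzaglo} obtain it from optimality conditions, and Shen et al.\ \cite{shen} invert these conditions for two-layer polynomial networks. Loo et al.\ \cite{loo} prove recovery in the infinite-width kernel regime. For random features, Iurada et al.\ \cite{iurada} show that the span of the training features identifies training samples when the width is much larger than $nd$, where $d$ is the input dimension. Our starting point is the work of Tansley, Makhlouf, Massart and Cartis \cite{source}. They prove that global minimizers of the reconstruction loss approximate the data in random feature models of finite width. They also show numerically that reconstruction succeeds for deep ReLU networks trained by gradient descent, and that the first-layer change reveals the span of the data.

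Once features are learned, the equation behind these attacks can fail. Tansley and Cartis \cite{decay} prove this at short times for two-layer networks without weight decay, and in that setting their attack recovers no CIFAR-10 image. They restore identifiability by assuming an exact stationary point under weight decay towards a reference point. For deep networks with analytic activations, the row space of the second-layer change is then the span of the final features of the active samples, and they search it by local optimization. Low rank is also exploited by gradient inversion attacks \cite{spear,dager}, and \cite{wang} gives a provable attack on a single gradient. Our first goal is to show that the data remains identifiable after many gradient steps, without linearization or stationarity. Our second goal is to replace local search by an algorithm that provably runs in polynomial time. To our knowledge, no earlier attack on deep networks trained end to end has such a guarantee.

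We make the following contributions.
\begin{itemize}
\item We prove that the row space of the second-layer change contains the \emph{initial} feature vector of every training sample, and that of no other unit vector in the span of the data (Theorem~\ref{thm:id}). We also prove that the row space of the first-layer change equals this span. One event on the initialization gives these statements for all losses and step sizes at once.
\item We give a fully polynomial algorithm that locates the ReLU feature vectors lying in a given subspace (Theorem~\ref{thm:decode}). The rest of the subspace can be adversarial. This is needed because we assume nothing about the features at later steps.
\item We combine the two to recover the whole training set exactly, in polynomial time and at polynomial width (Theorem~\ref{thm:main}). The data is not assumed random, and $n$ may be much larger than $d$.
\end{itemize}

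Section~\ref{sec:setting} describes the training model and the attack. Section~\ref{sec:id} treats identifiability. Section~\ref{sec:alg} presents the decoder and the main theorem. The appendices contain the complete proofs.

\section{Data reconstruction without stationarity assumptions}\label{sec:setting}
Let $x_1,\dots,x_n\in\R^d$, $n\ge2$, be fixed training inputs, with span $\X$ of dimension $r$. For unit vectors, let
\[
\rho(x,x'):=\sqrt{1-\ip{x}{x'}^2}=\|xx^\top-x'x'^\top\|_{\rm op}.
\]
This is the sine of their angle, and it satisfies the triangle inequality. The letters $C,c$ denote positive absolute constants that may change between occurrences.

\begin{assumption}\label{as:data}
The $x_i$ are unit vectors, and $\rho(x_i,x_k)\ge\Delta>0$ for all $i\ne k$. For each $i$, the number $\max_{k\ne i}|\ip{x_i}{x_k}|$ is either $0$ or at least $\Delta$.
\end{assumption}

Every normalized dataset without two equal or opposite samples satisfies this for some $\Delta$. The second condition serves only to exclude a spurious output near $-x_i$.

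Let $\phi(u)=\max(u,0)$. We consider the bias-free networks used in the experiments of \cite{source},
\[
f(x,\theta)=W_L\phi(W_{L-1}\cdots\phi(W_1x)),\qquad L\ge3,
\]
with hidden layers of width $p$ and $K$ outputs.

\begin{assumption}\label{as:init}
The initial weights $\theta_0=(W_{1,0},\dots,W_{L,0})$ have independent entries, and those of $W_{\ell,0}$ have law $\mathcal N(0,\sigma_\ell^2)$ with $\sigma_\ell>0$.
\end{assumption}

A \emph{run} of length $T$ is specified by step sizes $\eta_{\ell,t}\in\R$ and output signals $g^L_{i,t}\in\R^K$, for $0\le t<T$. With $h^0_{i,t}=x_i$, it follows the backpropagation equations
\begin{equation}\label{eq:run}
\begin{gathered}
h^\ell_{i,t}=\phi(W_{\ell,t}h^{\ell-1}_{i,t}),\qquad
g^\ell_{i,t}=D^\ell_{i,t}W_{\ell+1,t}^\top g^{\ell+1}_{i,t}\qquad(1\le\ell<L),\\
W_{\ell,t+1}=W_{\ell,t}-\eta_{\ell,t}\sum_{i=1}^ng^\ell_{i,t}(h^{\ell-1}_{i,t})^\top\qquad(1\le\ell\le L).
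\end{gathered}
\end{equation}
The diagonal $0/1$ matrix $D^\ell_{i,t}$ marks the \emph{active} neurons, namely the positive entries of $h^\ell_{i,t}$.

\begin{assumption}\label{as:run}
The step sizes $\eta_{1,0},\eta_{2,0},\eta_{3,0}$ and the signals $g^L_{1,0},\dots,g^L_{n,0}$ are nonzero.
\end{assumption}

Apart from this, step sizes and signals are arbitrary and may depend on the weights. Gradient descent on the squared loss is the case $g^L_{i,t}=f(x_i,\theta_t)-y_i$, where the condition on the signals says that no label is fitted exactly at initialization. The model also covers other losses, mini-batches after the first step, and any further architecture placed on top of the $K$ outputs. Weight decay with a known factor $\gamma>0$ per step is covered too. Indeed, by homogeneity, the matrices $\gamma^{-t}W_{\ell,t}$ then form a run with step sizes $\gamma^{(L-2)t-1}\eta_{\ell,t}$.

The attacker knows the initial and final weights, as in \cite{loo,source}, and the numbers $n,T,\Delta,\sigma_1$. We count exact operations on real numbers: arithmetic, comparisons, $\sqrt{\cdot}$, $\exp$, $\log$, $\cos$, and Gaussian or uniform draws. Write
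\[
\Delta W_\ell:=W_{\ell,T}-W_{\ell,0},\qquad \V:=\row(\Delta W_2),\qquad N:=nT,\qquad
\varepsilon_0:=\frac{c_1\Delta^{3/2}}{n\sqrt r},
\]
where $c_1$ is a small absolute constant. By \eqref{eq:run}, $\V$ lies in the span of the vectors $h^1_{i,t}$, so $\dim\V\le N$.

\begin{algorithm}[ht]
\caption{Exact data reconstruction from the first two layers}\label{alg:main}
\begin{algorithmic}[1]
\State Compute $\V$, $\hat\X:=\row(\Delta W_1)$ and $r=\dim\hat\X$. Let $w_j$ be the orthogonal projection onto $\hat\X$ of the $j$th row of $W_{1,0}/\sigma_1$.
\State Run Algorithm~\ref{alg:decode} in $\hat\X$ with accuracy $\varepsilon_0$, to obtain a list $\mathcal L$.
\State For each $e\in\mathcal L\cup(-\mathcal L)$, compute the linear space $\mathcal Z(e)$ of those $x\in\hat\X$ for which some $z\in\V$ satisfies
\[
z_j=\one\{\ip{w_j}{e}>0\}\ip{w_j}{x}\quad\text{whenever }|\ip{w_j}{e}|>2\varepsilon_0\|w_j\|.
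\]
\State Return the set of unit vectors $x$ that span some $\mathcal Z(e)$ and satisfy $\phi(W_{1,0}x)\in\V$.
\end{algorithmic}
\end{algorithm}

The use of $\Delta W_1$ comes from \cite{source}, and row space membership tests appear in \cite{dager,decay}. Here the test is applied to features computed from the initial weights, although the later features may be entirely different.

\section{Non-asymptotic guarantees for identifiability in deep ReLU networks}\label{sec:id}
The matrix $\Delta W_2$ is a sum of $N$ terms of rank at most one, and we must show that the later terms do not cancel or mix with the first $n$. We begin with a description of single neurons that involves no estimate on the size of the weights.

For neuron $j$ of hidden layer $\ell$, let $u_t$ be row $j$ of $W_{\ell,t}$ and let $v_t$ be column $j$ of $W_{\ell+1,t}$. Let $F_0$ be the subfield of $\R$ generated by the coordinates of the data. Given a run and at most $2N$ \emph{auxiliary} real numbers, let $F$ be generated over $F_0$ by these numbers, the step sizes, the coordinates of the output signals, and all the inner products
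\[
\ip{h^\ell_{i,t}}{h^\ell_{k,s}}\quad(1\le\ell\le L-2),\qquad
\ip{g^\ell_{i,t}}{g^\ell_{k,s}}\quad(2\le\ell\le L-1).
\]
An \emph{$F$-pair} for layer $\ell$ is a pair $(a,b)$ in which $a$ is an $F$-linear combination of the $h^{\ell-1}_{i,t}$ and $b$ is an $F$-linear combination of the $g^{\ell+1}_{i,t}$. A neuron is \emph{generic} if $(0,0)$ is the only $F$-pair with $\ip{u_0}{a}+\ip{v_0}{b}=0$.

\begin{lemma}\label{lem:generic}
Suppose that the entries of $\theta_0$ are algebraically independent over $F_0$. For every run and every choice of auxiliary numbers, at most $M:=4LN^2+KN$ neurons are not generic.
\end{lemma}

\begin{proof}[Proof sketch]
Over $F$, the trajectory of a neuron is determined by a few inner products of its initial weights. These inner products impose a known number of linear constraints on $\theta_0$. Since $\theta_0$ has full transcendence degree, almost all of them must be algebraically independent. See Appendix~\ref{ap:id}.
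\end{proof}

Lemma~\ref{lem:generic} is an algebraic, finite-width counterpart of the description of training by independent neurons in \cite{yanghu}. That description was used in \cite{chen} to prove linear independence of features at infinite width.

\begin{theorem}\label{thm:id}
Let Assumptions~\ref{as:data} and~\ref{as:init} hold, let $\delta\in(0,1/2)$, and let
\begin{equation}\label{eq:pid}
p\ge\frac{Cn}{\Delta^{3/2}}\Big(Ln^2T^2+KnT+n\log\frac{n}{\Delta\delta}\Big).
\end{equation}
With probability at least $1-\delta$ over $\theta_0$, every run of length $T$ that satisfies Assumption~\ref{as:run} has the following properties.
\begin{enumerate}
\item[(i)] $\row(\Delta W_1)=\X$.
\item[(ii)] A unit vector $x\in\X$ satisfies $\phi(W_{1,0}x)\in\V$ if and only if $x\in\{x_1,\dots,x_n\}$.
\item[(iii)] If $e\in\X$ and $\|e-x_i\|\le2\varepsilon_0$, then $\mathcal Z(e)=\R x_i$.
\end{enumerate}
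\end{theorem}

\begin{proof}[Proof sketch]
We show that the $h^1_{i,0}$ are linearly independent modulo the later first-layer features, and that the $g^2_{i,0}$ are linearly independent modulo the later second-layer signals. Reading a linear relation at the generic neurons shows that each statement up to time $t-1$ implies the other up to time $t$. The second statement gives $h^1_{i,0}\in\V$. The same local argument, together with the geometry of the initial activation patterns, excludes all other solutions. See Appendix~\ref{ap:id}.
\end{proof}

\section{Data reconstruction in polynomial time}\label{sec:alg}
\subsection{Recovery guarantees for an arbitrary subspace}
Theorem~\ref{thm:id} reduces reconstruction to finding the feature vectors in $\V$. These may span only a fraction $1/T$ of its dimensions, and we have no quantitative control over the others. In this subsection we therefore let $\V$ be arbitrary.

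Algorithm~\ref{alg:decode} halves its error in each round. This scheme of coarse recovery, Gaussian rescaling and pruning is used by Diakonikolas, Diakonikolas, Wang and Zarifis \cite{ddwz} to learn positive sums of ReLUs; see also \cite{zheng} for that problem. Our lifting step adapts the implicit moment tensors of \cite{liliu,dk}. Those methods start from the moments of a sum of the unknown components. We have only a subspace that contains the components, and this calls for different extraction and pruning steps. Extraction rests on the next lemma, which is in the spirit of rounding by conditioning \cite{brs,bh}.

\begin{lemma}\label{lem:sample}
Let $x\in\R^r$ be a unit vector, and let $S\subseteq(\R^r)^{\otimes m}$ be a subspace with $\dim S\le N$ and $\dist(x^{\otimes m},S)\le1/4$. Draw $(\gamma_1,\dots,\gamma_m)$ from the density
\begin{equation}\label{eq:density}
f_S=\|P_S(\gamma_1\otimes\dots\otimes\gamma_m)\|^2/\dim S
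\end{equation}
with respect to the standard Gaussian measure, where $P_S$ is the orthogonal projection onto $S$. Write the conditional density of $\gamma_a$ given its predecessors as $\gamma_a^\top\Sigma_a\gamma_a$, with $\Sigma_a\succeq0$ of trace one. Then, with probability at least $1/(8N)$,
\[
\min_{a\le m}\|\Sigma_a-xx^\top\|_F^2\le\frac{60\log(8\sqrt N)}{m}.
\]
\end{lemma}

\begin{proof}[Proof sketch]
Up to a factor of order $N$, the density $f_S$ dominates most of the product density $\prod_a\ip{x}{\gamma_a}^2$. Its total error in predicting a draw from that product is therefore $O(\log N)$, so one of its $m$ predictions is accurate. See Appendix~\ref{ap:decode}.
\end{proof}

\begin{algorithm}[ht]
\caption{Decoding a subspace (the steps are specified in Appendix~\ref{ap:decode})}\label{alg:decode}
\begin{algorithmic}[1]
\State Set $k=\lceil C\log N\rceil$ and $\kappa=1$. Let $\mathcal L$ consist of one arbitrary unit vector.
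\While{$\kappa>\varepsilon$}
\For{$e\in\mathcal L$}
\State \emph{Lift.} With $R=I-(1-\kappa)ee^\top$, map $\V$ to an implicitly stored subspace $S_k\subseteq(\R^r)^{\otimes2k}$.
\State \emph{Extract.} Draw repeatedly from \eqref{eq:density} with $S=S_k$. For each $\Sigma_a$, compute an approximate leading eigenvector $\hat x$ and record the candidate $R^{-1}\hat x/\|R^{-1}\hat x\|$.
\EndFor
\State \emph{Prune.} Replace $\mathcal L$ by at most $N$ of the candidates, and halve $\kappa$.
\EndWhile
\State Return $\mathcal L$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:decode}
Let $N,r\ge2$ and $\varepsilon,\delta\in(0,1/2)$. Let $W\in\R^{p\times r}$ have independent standard Gaussian rows $w_j$, where
\[
p\ge CN^5r^8\varepsilon^{-4}\log^C\frac{Nr}{\varepsilon\delta}.
\]
Let $\V\subseteq\R^p$ be a random subspace of dimension at most $N$, which may depend on $W$ in any way. Given $W$ and a basis of $\V$, Algorithm~\ref{alg:decode} returns at most $N$ unit vectors in at most $p\,(Nr\log\frac1{\varepsilon\delta})^C$ operations. For each fixed unit vector $x$, the following holds with probability at least $1-\delta$: if $\phi(Wx)\in\V$, then some returned vector $e$ has $\rho(e,x)\le\varepsilon$.
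\end{theorem}

\begin{proof}[Proof sketch]
Suppose that $\rho(e,x)\le\kappa$, and let $x'=Rx/\|Rx\|$. Reweighted Hermite moments define a linear map that sends $\phi(Wx)$ close to a multiple of $x'^{\otimes2k}$. The image of $\V$ has dimension at most $N$, so Lemma~\ref{lem:sample} finds $x'$ to constant accuracy, and hence $x$ to accuracy $\kappa/4$. Each candidate defines a linear functional on $\V$ that is large at $\phi(Wx)$ only when the candidate is near $\pm x$. A well-conditioned basis of these functionals retains a candidate of accuracy $\kappa/2$. See Appendix~\ref{ap:decode}.
\end{proof}

\subsection{Exact recovery of the training set}
\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:data} and~\ref{as:init} hold and let $\delta\in(0,1/2)$. Suppose that $p$ satisfies \eqref{eq:pid} and
\[
p\ge C\,\frac{n^9T^5r^{10}}{\Delta^6}\log^C\frac{nT}{\Delta\delta}.
\]
Let any procedure produce a run of length $T$ from $\theta_0$. With probability at least $1-\delta$, if the run satisfies Assumption~\ref{as:run}, then Algorithm~\ref{alg:main} returns exactly $\{x_1,\dots,x_n\}$, in at most $(pd)^C$ operations.
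\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:id} with $\delta/2$. By (i), $\hat\X=\X$. Choose coordinates on $\hat\X$ by applying Gram--Schmidt to the columns of its orthogonal projector. For $\X$ these coordinates are deterministic, and in them the projected rows of $W_{1,0}/\sigma_1$ are standard Gaussian in $\R^r$.

Apply Theorem~\ref{thm:decode} to each $x_i$, with $N=nT$, $\varepsilon=\varepsilon_0$ and failure probability $\delta/(2n)$. By (ii), for each $i$ the list contains a vector $e$ with $\rho(e,x_i)\le\varepsilon_0$. One of $\pm e$ is then within $2\varepsilon_0$ of $x_i$. By (iii), Step~3 finds the line $\R x_i$. By (ii), Step~4 returns every $x_i$ and nothing else. All steps other than Step~2 are linear algebra.
\end{proof}

Since $r\le n$, the width requirement does not grow with $d$. It also involves neither the $\sigma_\ell$ nor the $\eta_{\ell,t}$. For fixed $T$, it is thus met by all sufficiently wide networks in both the kernel and the feature learning parametrizations of \cite{yanghu}. The theorem also applies when a sample is dropped after the first step, or when some of the $T$ steps perform gradient ascent in an attempt to unlearn it.

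\begin{corollary}\label{cor:labels}
In Theorem~\ref{thm:main}, suppose that $K=1$, that the loss is the squared loss, and that $\eta_{2,0}$ is known. Then the labels are also recovered exactly in polynomial time.
\end{corollary}

\begin{proof}
We have $g^2_{i,0}=(f(x_i,\theta_0)-y_i)\hat g_i$, where $\hat g_i$ is computed from $x_i$ and $\theta_0$ by backpropagating the signal $1$. Solve $\Delta W_2^\top b=h^1_{i,0}$ for $b$. By Lemma~\ref{lem:sep}, we may compare the coefficients of $h^1_{i,0}$ on the two sides, which gives $-\eta_{2,0}\ip{b}{g^2_{i,0}}=1$. Hence $y_i=f(x_i,\theta_0)+1/(\eta_{2,0}\ip{b}{\hat g_i})$.
\end{proof}

\paragraph{Conclusion.}
Feature learning does not by itself protect the training data of a wide deep ReLU network, even against an attacker limited to polynomial time. The result has limits. The width grows with the number of steps, so gradient flow is not covered. The first step must use every sample, and we do not treat momentum, coordinatewise adaptive methods or noise added to the weights. The weights must be known exactly, because the nonzero singular values of $\Delta W_2$ can be very small. Finally, the exponent of the running time is a large constant, and we do not propose Algorithm~\ref{alg:decode} as a practical attack. A guarantee at fixed precision, with width independent of $T$, is a natural next target.

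\begin{thebibliography}{99}
\bibitem{ast} M. Anthony and J. Shawe-Taylor. A result of Vapnik with applications. \emph{Discrete Applied Mathematics} 47, 1993.
\bibitem{ak} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. \emph{Journal of Computer and System Sciences} 74, 2008.
\bibitem{brs} B. Barak, P. Raghavendra and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. FOCS, 2011.
\bibitem{bh} F. Brand\~ao and A. Harrow. Quantum de Finetti theorems under local measurements with applications. STOC, 2013.
\bibitem{buzaglo} G. Buzaglo et al. Deconstructing data reconstruction: multiclass, weight decay and general losses. NeurIPS, 2023.
\bibitem{chen} Z. Chen, G. Yang, Q. Zhao and Q. Gu. Global convergence and rich feature learning in $L$-layer infinite-width neural networks under $\mu$P parametrization. arXiv:2503.09565.
\bibitem{ddwz} I. Diakonikolas, J. Diakonikolas, P. Wang and N. Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940.
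\bibitem{dk} I. Diakonikolas and D. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669.
\bibitem{spear} D. Dimitrov, M. Baader, M. M\"uller and M. Vechev. SPEAR: exact gradient inversion of batches in federated learning. arXiv:2403.03945.
\bibitem{haim} N. Haim, G. Vardi, G. Yehudai, O. Shamir and M. Irani. Reconstructing training data from trained neural networks. NeurIPS, 2022.
\bibitem{iurada} L. Iurada, S. Bombari, T. Tommasi and M. Mondelli. A law of data reconstruction for random features (and beyond). arXiv:2509.22214.
\bibitem{liliu} J. Li and A. Liu. Clustering mixtures with almost optimal separation in polynomial time. arXiv:2112.00706.
\bibitem{loo} N. Loo, R. Hasani, M. Lechner, A. Amini and D. Rus. Understanding reconstruction attacks with the neural tangent kernel and dataset distillation. ICLR, 2024.
\bibitem{dager} I. Petrov, D. Dimitrov, M. Baader, M. M\"uller and M. Vechev. DAGER: exact gradient inversion for large language models. NeurIPS, 2024.
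\bibitem{shen} Y. Shen, Z. Wang, J. Qian and Q. Lei. Data reconstruction: identifiability and optimization with sample splitting. arXiv:2602.08723.
\bibitem{decay} E. Tansley and C. Cartis. The role of weight decay in training data reconstruction from feature-learning networks. arXiv:2612.09583.
\bibitem{source} E. Tansley, R. Makhlouf, E. Massart and C. Cartis. Efficient techniques for data reconstruction, with finite-width recovery guarantees. arXiv:2605.06519.
\bibitem{wang} Z. Wang, J. Lee and Q. Lei. Reconstructing training data from model gradient, provably. AISTATS, 2023.
\bibitem{yanghu} G. Yang and E. Hu. Feature learning in infinite-width neural networks. arXiv:2011.14522.
\bibitem{zheng} Z. Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116.
\end{thebibliography}

\appendix
\section{Proof of the identifiability results}\label{ap:id}
Fix a neuron of hidden layer $\ell$, and let $\chi_{i,t}\in\{0,1\}$ indicate whether it is active on $x_i$ at time $t$. Its coordinates in $h^\ell_{i,t}$ and $g^\ell_{i,t}$ are
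\begin{equation}\label{eq:coords}
\chi_{i,t}\ip{u_t}{h^{\ell-1}_{i,t}}\qquad\text{and}\qquad\chi_{i,t}\ip{v_t}{g^{\ell+1}_{i,t}}.
\end{equation}
Put $A_t=\sum_i\chi_{i,t}h^{\ell-1}_{i,t}(g^{\ell+1}_{i,t})^\top$. Then \eqref{eq:run} gives $u_{t+1}=u_t-\eta_{\ell,t}A_tv_t$ and $v_{t+1}=v_t-\eta_{\ell+1,t}A_t^\top u_t$, so
\begin{equation}\label{eq:pull}
\ip{u_{t+1}}{a}+\ip{v_{t+1}}{b}=\ip{u_t}{a-\eta_{\ell+1,t}A_tb}+\ip{v_t}{b-\eta_{\ell,t}A_t^\top a}.
\end{equation}
By the definition of $F$, this substitution maps $F$-pairs to $F$-pairs.

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
Let the columns of $H_\ell$ be a maximal linearly independent subset of the vectors $h^\ell_{i,t}$, and let $a_\ell\le N$ be their number. Define $G_\ell$ and $b_\ell\le N$ in the same way from the $g^\ell_{i,t}$. The \emph{local variables} of a neuron of layer $\ell$ are the entries of $H_{\ell-1}^\top u_0$ and $G_{\ell+1}^\top v_0$. Their total number is
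\[
\nu=p\sum_{\ell=1}^{L-1}(a_{\ell-1}+b_{\ell+1}).
\]
Let $E$ be the field that they generate over $F$.

The Gram matrices have entries in $F$. By the normal equations, an $F$-pair therefore has coordinates in $F$ with respect to $H_{\ell-1}$ and $G_{\ell+1}$. This has two consequences. First, a neuron is generic if its local variables are algebraically independent over $F$. Second, by \eqref{eq:coords} and repeated use of \eqref{eq:pull}, all entries of all the vectors $h^\ell_{i,t}$ and $g^\ell_{i,t}$ belong to $E$.

For $2\le\ell\le L-1$, the matrices $H_{\ell-1}$, $G_\ell$, $W_{\ell,0}H_{\ell-1}$ and $W_{\ell,0}^\top G_\ell$ thus have entries in $E$. Hence $W_{\ell,0}$ solves a linear system over $E$ whose solution space has dimension $(p-a_{\ell-1})(p-b_\ell)$. Adjoining its entries raises the transcendence degree by at most this number. In the same way, $W_{1,0}$ raises it by at most $p(d-a_0)$, and $W_{L,0}$ by at most $p(K-b_L)$. If $m$ is the number of weights, these bounds sum to $m-\nu+\sum_{\ell=2}^{L-1}a_{\ell-1}b_\ell$. The weights are algebraically independent over $F_0$, so
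\[
m\le\trdeg(F/F_0)+\trdeg(E/F)+m-\nu+(L-2)N^2.
\]
Counting generators gives $\trdeg(F/F_0)\le2N+LT+KN+2(L-2)N^2$. It follows that $\trdeg(E/F)\ge\nu-M$. A transcendence basis of $E/F$ chosen among the local variables omits at most $M$ of them. It therefore contains all the local variables of all but at most $M$ neurons.
\end{proof}

Next we collect the properties of the initialization that we need. Let $\beta=c_0\Delta^{3/2}/n$ for a small absolute constant $c_0$. We choose $c_1$ small in terms of $c_0$, and then the constant in \eqref{eq:pid} large, so that $M<\beta p/2$. In this appendix, $w_j$ is the projection onto $\X$ of row $j$ of $W_{1,0}/\sigma_1$.

\begin{lemma}\label{lem:event}
Under the hypotheses of Theorem~\ref{thm:id}, the following hold with probability at least $1-\delta$.
\begin{enumerate}
\item[(E1)] The entries of $\theta_0$ are algebraically independent over $F_0$, and each linear map $g^L_{i,0}\mapsto g^3_{i,0}$ is injective.
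\item[(E2)] Let $e\in\X$ be a unit vector, and let $\lambda\in\R^n$ have $\lambda_k\ne0$ for some $k$ with $\rho(e,x_k)\ge\Delta/2$. Then at least $\beta p$ first-layer neurons $j$ have $\ip{w_j}{e}<0$ and $\sum_i\lambda_i\chi_{i,0}\ne0$.
\item[(E3)] For every $\lambda\ne0$, each of layers $1$ and $2$ has at least $\beta p$ neurons with $\sum_i\lambda_i\chi_{i,0}\ne0$.
\item[(E4)] Every intersection of at most three half-spaces of $\X$ with Gaussian measure at least $\Delta/(4\pi)$ contains at least $\beta p$ of the $w_j$.
\item[(E5)] For each $i$, at most $\beta p/2$ indices $j$ have $|\ip{w_j}{x_i}|\le4\varepsilon_0\|w_j\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Algebraic independence holds almost surely, because $F_0$ is countable. Injectivity is trivial for $L=3$. In general, a layer with nonzero input has a $\mathrm{Binomial}(p,1/2)$ number of active neurons. So, except with probability $nL\exp(-cp)$, every hidden layer has at least $K$ active neurons on every sample. Hold the matrices $D^\ell_{i,0}$ fixed. Some $K\times K$ minor of $D^3_{i,0}W_4^\top\cdots D^{L-1}_{i,0}W_L^\top$ is a nonzero integer polynomial in the weights, as one sees by placing unit weights on $K$ disjoint active paths. By algebraic independence, it is nonzero at $\theta_0$. This proves (E1).

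For (E2)--(E4) we use the following consequence of the relative Vapnik--Chervonenkis inequality \cite{ast}. If a class has VC dimension at most $v$ and $p\ge C\beta^{-1}(v\log(1/\beta)+\log(1/\delta))$, then with probability at least $1-\delta/10$, every member of probability at least $2\beta$ contains at least $\beta p$ of $p$ independent samples. The supports of the functions in an $n$-dimensional vector space have VC dimension at most $n$. Half-spaces of $\X$ have VC dimension at most $r+1$. All the classes in (E2)--(E4) therefore have VC dimension $O(n)$. This gives (E4), and it remains to bound the probabilities in (E2) and (E3) from below.

Let $a_1,\dots,a_n$ be unit vectors with pairwise $\rho$-distances at least $\Delta'$. Suppose that $\lambda_k\ne0$ and $\rho(e,a_k)\ge\Delta'/2$. Write a standard Gaussian vector as $w=Za_k+w'$ with $w'\perp a_k$. With $\tau=\Delta'/(4n)$, consider the event
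\[
|Z|\le\tau,\qquad|\ip{w'}{a_i}|>\tau\quad(i\ne k),\qquad\ip{w'}{e}<-\tau.
\]
The Gaussian density is at most $0.4$, so the conditions on $w'$ have probability at least $1/2-n\tau/\Delta'=1/4$. The event thus has probability at least $c\Delta'/n$. On it, $\ip{w}{e}<0$. The reflection $Z\mapsto-Z$ preserves the event and changes $\sum_i\lambda_i\one\{\ip{w}{a_i}>0\}$ by $\pm\lambda_k$. Hence this sum is nonzero on at least half of the event. The same bound holds with the conditions on $e$ omitted. Taking $a_i=x_i$ gives (E2), and (E3) for layer $1$.

For layer $2$, condition on $W_{1,0}$ and take $a_i=z_i/\|z_i\|$, where $z_i=h^1_{i,0}/\sigma_1$. For $i\ne k$, write $\ip{w}{x_k}=\ip{x_i}{x_k}\ip{w}{x_i}+\rho(x_i,x_k)Z$. The event $\{\Delta\le\ip{w}{x_i}\le2\Delta,\ Z<-2\}$ has probability at least $c\Delta$ and implies $\ip{w}{x_k}<0$. By Chernoff bounds, except with probability $2n^2\exp(-c\Delta p)$, we have $\dist(z_i,\R z_k)^2\ge c\Delta^3p$ and $\|z_i\|^2\le2p$ for all $i\ne k$. The preceding paragraph then applies with $\Delta'=c\Delta^{3/2}$.

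Finally, each index satisfies the inequality in (E5) with probability at most $C\varepsilon_0\sqrt r\le\beta/8$. Another Chernoff bound gives (E5).
\end{proof}

For the rest of this appendix, assume (E1)--(E5) and fix any run satisfying Assumption~\ref{as:run}. Everything that follows is deterministic. Define
\[
\mathcal H_t=\spn\{h^1_{i,s}:i\le n,\ 1\le s\le t\},\qquad
\mathcal G_t=\spn\{g^2_{i,s}:i\le n,\ 1\le s\le t\}.
\]

\begin{lemma}\label{lem:sep}
For $0\le t<T$, the vectors $h^1_{1,0},\dots,h^1_{n,0}$ are linearly independent modulo $\mathcal H_t$, and $g^2_{1,0},\dots,g^2_{n,0}$ are linearly independent modulo $\mathcal G_t$. Moreover, for $1\le t\le T$ and every choice of auxiliary numbers, the following hold.
\begin{enumerate}
\item[(a)] Suppose that a generic first-layer neuron has $\ip{u_0}{q}=\sum_{s=1}^t\ip{u_s}{q_s}$, where $q$ and the $q_s$ are $F$-linear combinations of the $x_i$. Then $q\perp x_i$ whenever $\chi_{i,0}=1$. Also, $q$ lies in the span of the $q_s$ and of the samples on which the neuron is active at some time.
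\item[(b)] Suppose that a generic second-layer neuron has $\ip{v_0}{q}=\sum_{s=1}^t\ip{v_s}{q_s}$, where $q$ and the $q_s$ are $F$-linear combinations of the vectors $g^3_{i,t'}$, $t'<T$. Then $q\perp g^3_{i,0}$ whenever $\chi_{i,0}=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We argue by induction on $t$.

\emph{Independence at $t-1$ implies (a) and (b) at $t$.} In (a), use \eqref{eq:pull} to rewrite the right-hand side as $\ip{u_1}{a}+\ip{v_1}{b}$. Only $A_1,\dots,A_{t-1}$ occur. So $b\in\mathcal G_{t-1}$, and $a$ lies in the span described in (a). One more use of \eqref{eq:pull}, followed by genericity, gives
\[
q=a-\eta_{2,0}A_0b,\qquad b=\eta_{1,0}A_0^\top a=\eta_{1,0}\sum_i\chi_{i,0}\ip{x_i}{a}g^2_{i,0}.
\]
Since $\eta_{1,0}\ne0$, independence modulo $\mathcal G_{t-1}$ forces $\chi_{i,0}\ip{x_i}{a}=0$ for every $i$. Thus $b=0$ and $q=a$, which proves (a).

In (b), the right-hand side equals $\ip{u_1}{a}+\ip{v_1}{b}$ with $a\in\mathcal H_{t-1}$, and genericity gives
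\[
q=b-\eta_{2,0}A_0^\top a,\qquad a=\eta_{3,0}A_0b=\eta_{3,0}\sum_i\chi_{i,0}\ip{g^3_{i,0}}{b}h^1_{i,0}.
\]
Independence modulo $\mathcal H_{t-1}$ forces $\chi_{i,0}\ip{g^3_{i,0}}{b}=0$ for every $i$. Thus $a=0$ and $q=b$, which proves (b).

\emph{Independence at $t$.} Suppose that $\sum_i\lambda_ih^1_{i,0}=\sum_{s=1}^t\sum_i\mu_{i,s}h^1_{i,s}$. Take the coefficients of this relation as the auxiliary numbers. By \eqref{eq:coords}, each generic first-layer neuron satisfies the equation in (a) with $q=\sum_i\lambda_i\chi_{i,0}x_i$. If $t=0$, genericity gives $q=0$ directly. If $t\ge1$, then by (a) the vector $q$ is orthogonal to each of its own summands, so again $q=0$. If some $\lambda_k$ were nonzero, (E3) with the coefficients $\lambda_i\ip{x_i}{x_k}$ would give more than $M$ neurons with $\ip{q}{x_k}\ne0$. This contradicts Lemma~\ref{lem:generic}, so $\lambda=0$.

A relation among the $g^2_{i,s}$ gives in the same way, by (b), that $\sum_i\lambda_i\chi_{i,0}g^3_{i,0}=0$ at every generic second-layer neuron. By (E1) and Assumption~\ref{as:run}, $g^3_{k,0}\ne0$ for all $k$. Hence (E3) with the coefficients $\lambda_i\ip{g^3_{i,0}}{g^3_{k,0}}$ gives $\lambda=0$.
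\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
\emph{The first layer.} By \eqref{eq:run}, $\row(\Delta W_1)\subseteq\X$. Let $q\in\X$ satisfy $\Delta W_1q=0$. Write $q$ as a combination of the samples, and take the coefficients as auxiliary numbers. Every first-layer neuron has $\ip{u_0}{q}=\ip{u_T}{q}$. By (E3), each sample initially activates some generic neuron. Lemma~\ref{lem:sep}(a) gives $q\perp x_i$ for all $i$, so $q=0$. This proves (i).

\emph{The initial features survive.} By Lemma~\ref{lem:sep}, there is a vector $b$ with $\ip{b}{g^2_{i,0}}=1$ that is orthogonal to every $g^2_{k,t}$ with $(k,t)\ne(i,0)$. Then $\Delta W_2^\top b=-\eta_{2,0}h^1_{i,0}$, so $\phi(W_{1,0}x_i)\in\V$.

\emph{Constraints on other solutions.} Let $e,x\in\X$ with $\|e\|=1$. Suppose that some $z\in\V$ satisfies
\begin{equation}\label{eq:agree}
z_j=\one\{\ip{w_j}{e}>0\}\ip{w_j}{x}
\end{equation}
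for all but at most $\beta p/2$ indices $j$. Write $\sigma_1z=\sum_i\lambda_ih^1_{i,0}+\sum_{s\ge1}\sum_i\mu_{i,s}h^1_{i,s}$. As auxiliary numbers take these $N$ coefficients, together with $n$ coefficients expressing $x$ in terms of the samples. Call a first-layer neuron \emph{good} if it is generic and satisfies \eqref{eq:agree}. Fewer than $\beta p$ first-layer neurons are not good.

At a good neuron $j$, Lemma~\ref{lem:sep}(a) applies with $t=T$, with $q_T=0$, with $q_s=\sum_i\mu_{i,s}\chi_{i,s}x_i$ for $s<T$, and with
\[
q=q^{(j)}:=\one\{\ip{w_j}{e}>0\}\,x-\sum_i\lambda_i\one\{\ip{w_j}{x_i}>0\}\,x_i.
\]
So $q^{(j)}$ is orthogonal to the samples that activate neuron $j$ initially, and it lies in the span of those that ever activate it.

If $\ip{w_j}{e}<0$, then $q^{(j)}$ is a combination of initially active samples, so it is zero. By (E2) with the coefficients $\lambda_i\ip{x_i}{x_k}$, it follows that $\lambda_k=0$ whenever $\rho(e,x_k)\ge\Delta/2$. At most one sample has $\rho(e,x_i)<\Delta/2$. We distinguish three cases, using the fact that two half-spaces through the origin with unit normals $a,b$ meet in Gaussian measure at least $\arcsin(\rho(a,b))/(2\pi)$.

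\emph{Case 1: there is no such sample.} Then $\lambda=0$. For each $k$, (E4) gives a good neuron with $\ip{w_j}{e}>0$ and $\ip{w_j}{x_k}>0$. There $q^{(j)}=x$, so $x\perp x_k$. Hence $x=0$.

Otherwise let $\rho(e,x_i)<\Delta/2$, and let $\varsigma$ be the sign of $\ip{e}{x_i}$. For each $k\ne i$, the cone
\[
\mathcal C_k=\{w:\ip{w}{e}>0,\ \varsigma\ip{w}{x_i}>0,\ \ip{w}{x_k}>0\}
\]
has measure at least $(\arcsin\Delta-\arcsin(\Delta/2))/(2\pi)\ge\Delta/(4\pi)$. By (E4), it contains $w_j$ for some good neuron $j$.

\emph{Case 2: $\varsigma=1$.} At such a neuron, $q^{(j)}=x-\lambda_ix_i$ is orthogonal to $x_i$ and $x_k$. This holds for every $k\ne i$, so $x=\lambda_ix_i$.

\emph{Case 3: $\varsigma=-1$.} We show that this case cannot occur when $x=e$. At a good neuron in $\mathcal C_k$ we have $q^{(j)}=x$, so $x\perp x_k$ for all $k\ne i$. If $x=e$, it follows that $|\ip{x_i}{x_k}|\le\rho(x,x_i)<\Delta/2$ for all $k\ne i$. By Assumption~\ref{as:data}, $x_i$ is then orthogonal to all other samples. Consequently $\ip{u_t}{x_i}$ does not change while the neuron is inactive on $x_i$, and a neuron in $\mathcal C_k$ is never activated by $x_i$. Thus $x=q^{(j)}$ lies in the span of the other samples. This gives $x\perp x_i$, contradicting $\rho(x,x_i)<\Delta/2$.

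\emph{Proof of (ii).} Suppose that $x\in\X$ is a unit vector with $\phi(W_{1,0}x)\in\V$. Then \eqref{eq:agree} holds with $e=x$. Cases~1 and~3 are impossible, and Case~2 gives $x=x_i$. The converse was proved above.

\emph{Proof of (iii).} At every index used in the definition of $\mathcal Z(e)$, the numbers $\ip{w_j}{e}$ and $\ip{w_j}{x_i}$ have the same sign. Hence $x_i\in\mathcal Z(e)$. Every other index has $|\ip{w_j}{x_i}|\le4\varepsilon_0\|w_j\|$, and by (E5) there are at most $\beta p/2$ of them. So each $x\in\mathcal Z(e)$ satisfies \eqref{eq:agree} with $x_i$ in place of $e$, and Case~2 gives $x\in\R x_i$.
\end{proof}

\section{Proof of the decoding results}\label{ap:decode}
\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Let $\E$ denote standard Gaussian expectation, and put $\Gamma=\gamma_1\otimes\dots\otimes\gamma_m$. Then $\E\ip{\tau}{\Gamma}^2=\|\tau\|^2$ for every tensor $\tau$. So $f_S$ and $f_x:=\ip{x^{\otimes m}}{\Gamma}^2$ are densities; call their laws $\mathbb P_S$ and $\mathbb P_x$. Since $f_S$ is a nonnegative quadratic form in each $\gamma_a$, its conditional densities have the stated form. Set $\Sigma_a=I/r$ where the conditioning density vanishes.

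Let $\tau=P_Sx^{\otimes m}$. Then $f_S\ge\ip{\tau}{\Gamma}^2/N$, and
\[
\mathbb P_x\big[\ip{\tau-x^{\otimes m}}{\Gamma}^2>f_x/4\big]\le4\,\E\ip{\tau-x^{\otimes m}}{\Gamma}^2\le1/4.
\]
Hence $f_S/f_x\ge1/(4N)$ with $\mathbb P_x$-probability at least $3/4$.

Let $d_a=1-\E_\gamma[(\gamma^\top\Sigma_a\gamma)^{1/2}|\ip{x}{\gamma}|]$ be the squared Hellinger distance between the two conditional laws of $\gamma_a$. It depends only on $\gamma_1,\dots,\gamma_{a-1}$. Integrating out $\gamma_m,\dots,\gamma_1$ in turn, and using $(1-d_a)\exp(d_a)\le1$, gives
\[
\E_{\mathbb P_x}\Big[\sqrt{f_S/f_x}\,\exp\Big(\sum_ad_a\Big)\Big]\le1.
\]
By Markov's inequality, the quantity in brackets is at most $4$ with $\mathbb P_x$-probability at least $3/4$. The two events together have $\mathbb P_x$-probability at least $1/2$, and hence $\mathbb P_S$-probability at least $1/(8N)$. On their intersection, $\sum_ad_a\le\log(8\sqrt N)$.

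It remains to compare $d_a$ with the Frobenius distance. Let $Y=\gamma^\top(\Sigma_a-xx^\top)\gamma$. By Cauchy--Schwarz, $(\E|Y|)^2\le8d_a$. The matrix in $Y$ has trace zero, and diagonalizing it gives $\E Y^2=2\|\Sigma_a-xx^\top\|_F^2$ and $\E Y^4\le15(\E Y^2)^2$. By H\"older's inequality, $(\E|Y|)^2\ge(\E Y^2)^3/\E Y^4\ge\E Y^2/15$. Thus $\|\Sigma_a-xx^\top\|_F^2\le60d_a$, and the lemma follows.
\end{proof}

The decoder chooses its test functions after seeing $\V$, which depends on $W$. We therefore need estimates that are uniform over the tests.

\begin{lemma}\label{lem:uniform}
Let $(w_j,\xi_j)$ be independent copies of $(w,\xi)$, where $w$ is standard Gaussian, and let $x$ be a unit vector. Let $\psi_\vartheta(w,\xi)$, for $\vartheta\in\Theta\subseteq[-1,1]^P$, satisfy $|\psi_\vartheta|\le B$ and $|\psi_\vartheta-\psi_{\vartheta'}|\le G(w,\xi)\|\vartheta-\vartheta'\|_\infty$, where $\E G^2\le G_0^2$ and $G_0\ge1$. Let $\alpha,\delta\in(0,1)$. If $p\ge CB^2\alpha^{-2}P\log(CG_0/(\alpha\delta))$, then with probability at least $1-\delta$,
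\[
\sup_{\vartheta\in\Theta}\Big|\frac1p\sum_j\phi(\ip{w_j}{x})\psi_\vartheta(w_j,\xi_j)-\E\,\phi(\ip{w}{x})\psi_\vartheta(w,\xi)\Big|\le\alpha.
\]
\end{lemma}

\begin{proof}
Take a net of $\Theta$ with mesh $\nu=\alpha\delta/(8G_0)$ and at most $(3/\nu)^P$ points. The summands are sub-Gaussian with parameter $CB$. By a union bound, all deviations on the net are at most $\alpha/2$ with probability at least $1-\delta/2$. Passing to the nearest net point changes a deviation by at most
\[
\nu\Big(\frac1p\sum_j\phi(\ip{w_j}{x})G(w_j,\xi_j)+\E\,\phi(\ip{w}{x})G\Big).
\]
This has mean at most $2\nu G_0$, so it exceeds $\alpha/2$ with probability at most $\delta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decode}]
Let $z^*=\phi(Wx)$. We specify each step of Algorithm~\ref{alg:decode}, and show that the following invariant holds when $z^*\in\V$: \emph{at the start of the round with scale $\kappa$, some $e\in\mathcal L$ has $\rho(e,x)\le\kappa$.} It is trivial for $\kappa=1$, and at termination it gives the theorem. There are $O(\log(1/\varepsilon))$ rounds, all with $\kappa>\varepsilon$. The notation $\tilde O$ hides fixed powers of $\log(Nr/(\varepsilon\delta))$.

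\medskip\noindent\emph{Step 1: test functions.} For each neuron $j$, the algorithm draws once a tuple $\xi_j$ of $4^k$ independent standard Gaussian vectors in $\R^r$. For $1\le l\le k$ and $\tau\in(\R^r)^{\otimes2l}$, define
\[
Q_\tau(w,\xi)=\frac1{4^km_l}\sum_{a=1}^{4^k}\operatorname{Re}\ip{\tau}{(w+\mathrm i\xi^a)^{\otimes2l}},\qquad
m_l=\frac{(-1)^{l-1}(2l-3)!!}{\sqrt{2\pi}},
\]
where the pairing is bilinear and $(-1)!!=1$. For a unit vector $x'$ and $\|\tau\|\le1$, we claim that
\begin{equation}\label{eq:hermite}
\E\,\phi(\ip{w}{x'})Q_\tau=\ip{\tau}{x'^{\otimes2l}},\qquad\E Q_\tau^2\le32\pi k^3.
\end{equation}
The component of $w+\mathrm i\xi^a$ orthogonal to $x'$ is a circular complex Gaussian vector, independent of the component along $x'$. Its monomials of positive degree have mean zero. For independent standard Gaussians $Z,Z'$, the first identity therefore reduces to
\[
\E\,\phi(Z)(Z+\mathrm iZ')^{2l}=\E\,\phi(Z)\mathrm{He}_{2l}(Z)=\mathrm{He}_{2l-2}(0)/\sqrt{2\pi}=m_l.
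\]
Here $\mathrm{He}_m(u)=\E(u+\mathrm iZ')^m$ is the Hermite polynomial, and we integrated by parts twice.

For the second bound, let $Y_a=\ip{\tau}{(w+\mathrm i\xi^a)^{\otimes2l}}$. By Wick's formula, $\E Y_a\overline{Y_b}$ equals $(2l)!\|\operatorname{Sym}\tau\|^2$ when $a\ne b$, and $4^l$ times this when $a=b$. Hence
\[
\E Q_\tau^2\le\frac{2(2l)!}{m_l^2}=4\pi(2l-1)^2\frac{(2l)!!}{(2l-1)!!}\le4\pi(2l)^3,
\]
which proves \eqref{eq:hermite}.

Given $e$ and $\kappa$, let $R=I-(1-\kappa)ee^\top$ and $x'=Rx/\|Rx\|$. Note that $\|Rx\|\ge\kappa$. The density of $\mathcal N(0,R^2)$ with respect to $\mathcal N(0,I)$ is
\[
\varrho(w)=\kappa^{-1}\exp\big(-(\kappa^{-2}-1)\ip{w}{e}^2/2\big)\le\kappa^{-1}.
\]
Set $\alpha=1/(8kr\sqrt N)$ and $B=4(32\pi k^3)^{3/2}/\alpha^2$. With $[\cdot]_B$ denoting truncation to $[-B,B]$, define
\[
\psi_\tau(w,\xi)=\varrho(w)\,[Q_\tau(R^{-1}w,\xi)]_B.
\]
Under the weight $\varrho$, the vector $w'=R^{-1}w$ is standard Gaussian, and $\phi(\ip{w}{x})=\|Rx\|\phi(\ip{w'}{x'})$. By the inequalities of H\"older and Chebyshev, truncation changes the first expectation in \eqref{eq:hermite} by at most
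\[
\|Z\|_{L^4}\|Q_\tau\|_{L^2}\,\mathbb P[|Q_\tau|>B]^{1/4}\le2\|Q_\tau\|_{L^2}^{3/2}B^{-1/2}\le\alpha.
\]
Therefore
\begin{equation}\label{eq:bias}
\Big|\frac{\E\,\phi(\ip{w}{x})\psi_\tau}{\|Rx\|}-\ip{\tau}{x'^{\otimes2l}}\Big|\le\alpha.
\end{equation}

\medskip\noindent\emph{Step 2: lifting.} We build matrices $J_l$ with at most $N$ orthonormal columns and with ranges $S_l\subseteq(\R^r)^{\otimes2l}$. Start from $J_0=1$. Given $J_{l-1}$, let $\tau$ range over the at most $Nr^2$ columns of $J_{l-1}\otimes I_r\otimes I_r$, and define the linear map
\[
\Lambda_l(z)=\Big(\frac1p\sum_jz_j\psi_\tau(w_j,\xi_j)\Big)_\tau,\qquad z\in\V.
\]
Let the columns of $U_l$ be an orthonormal basis of $\Lambda_l(\V)$, and put $J_l=(J_{l-1}\otimes I_r\otimes I_r)U_l$. If $\Lambda_l(\V)=\{0\}$, the algorithm discards this $e$. Only the matrices $U_l$ are stored. For real or complex vectors $\gamma_a$, the contraction $b_l=J_l^\top(\gamma_1\otimes\dots\otimes\gamma_{2l})$ is computed by
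\begin{equation}\label{eq:contract}
b_0=1,\qquad b_l=U_l^\top(b_{l-1}\otimes\gamma_{2l-1}\otimes\gamma_{2l}).
\end{equation}
Since $4^k\le N^C$, the construction takes at most $p(Nr)^C$ operations.

We now apply Lemma~\ref{lem:uniform}. Pad each $U_l$ with zeros to size $Nr^2\times N$. For a fixed scale, level and column index, the test $\psi_\tau$ is determined by $(e,U_1,\dots,U_{l-1})$. These are $P\le r+kN^2r^2$ numbers in $[-1,1]$. We let them range over all unit vectors and all matrices of operator norm at most $1$. The recursion \eqref{eq:contract} is multilinear, $R^{-1}=I+(\kappa^{-1}-1)ee^\top$, truncation is $1$-Lipschitz, and $\|\nabla_e\varrho\|\le\kappa^{-3}\|w\|^2$ on the unit ball. So the Lipschitz hypothesis holds with
\[
G=\Big(CNr\kappa^{-1}\big(1+\|w\|+\sum_a\|\xi^a\|\big)\Big)^{Ck},
\]
for which $\log G_0=\tilde O(1)$. The tests are bounded by $B/\kappa$. Accuracy $\kappa\alpha$ for all of them, with total failure probability $\delta/3$, requires width
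\[
\tilde O\big((B/\kappa)^2(\kappa\alpha)^{-2}N^2r^2\big)=\tilde O(N^5r^8\varepsilon^{-4}),
\]
which we have assumed.

On this event, \eqref{eq:bias} shows that each coordinate of $\Lambda_l(z^*)/\|Rx\|$ is within $2\alpha$ of $\ip{\tau}{x'^{\otimes2l}}$. So $S_l$ contains a vector within $2\alpha r\sqrt N=1/(4k)$ of the projection of $x'^{\otimes2l}$ onto $S_{l-1}\otimes\R^r\otimes\R^r$. That projection is at distance $\dist(x'^{\otimes(2l-2)},S_{l-1})$ from $x'^{\otimes2l}$. By induction, $\dist(x'^{\otimes2l},S_l)\le l/(4k)$. In particular $e$ is not discarded, and $\dist(x'^{\otimes2k},S_k)\le1/4$.

\medskip\noindent\emph{Step 3: extraction.} We first explain how to sample from \eqref{eq:density} with $S=S_k$. Put $E_k=I$, and let $E_{l-1}$ be the partial trace of $U_lE_lU_l^\top$ over the last two tensor factors. By \eqref{eq:contract}, the marginal density of $\gamma_1,\dots,\gamma_{2l}$ is $b_l^\top E_lb_l/\dim S_k$. Summing this expression over $\gamma_{2l}$ in the standard basis gives the marginal density of $\gamma_1,\dots,\gamma_{2l-1}$. Thus each $\Sigma_a$ is computable in polynomial time. To draw $\gamma_a$, write $\Sigma_a=\sum_bq_bq_b^\top$ by Cholesky factorization and choose $b$ with probability $\|q_b\|^2$. Take the component along $q_b$ to be a $\chi_3$ variable with a random sign, and take the other components standard Gaussian.

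Choose the constant in $k$ so that the bound of Lemma~\ref{lem:sample}, with $m=2k$, is at most $10^{-4}$. For each $e\in\mathcal L$, the algorithm makes $\lceil CN\log(1/(\varepsilon\delta))\rceil$ independent draws. Consider the vector $e$ given by the invariant. Except with total probability $\delta/3$ over all rounds, one of its matrices satisfies $\|\Sigma_a-x'x'^\top\|_F\le0.01$. This matrix has one eigenvalue at least $0.99$, its other eigenvalues are at most $0.01$, and its leading eigenvector is within $0.03$ of $\pm x'$. The algorithm takes $\hat x$ to be the normalized longest column of $\Sigma_a^{\lceil C\log r\rceil}$. Up to sign, $\|\hat x-x'\|\le1/16$.

Write $\hat x-x'=te+q$ with $q\perp e$, so that $|t|,\|q\|\le1/16$. Then
\[
R^{-1}\hat x=\frac{x}{\|Rx\|}+\frac t\kappa e+q.
\]
Since $\rho(e,x)\le\kappa$, the component of this vector orthogonal to $x$ has norm at most $1/8$. Also $\|Rx\|\le\sqrt2\kappa$, so $\|R^{-1}\hat x\|\ge1/(\sqrt2\kappa)-1/(16\kappa)\ge1/(2\kappa)$. The recorded candidate is therefore at $\rho$-distance at most $\kappa/4$ from $x$.

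\medskip\noindent\emph{Step 4: pruning.} Let $\Psi(u)=\E\,\phi(Z)\cos(uZ)$, so that $|\Psi|\le0.4$. Three integrations by parts give $\Psi(u)=-(2\pi)^{-1/2}u^{-2}+O(|u|^{-3})$. Hence there is an absolute constant $u_*$ such that $1/4\le u^2|\Psi(u)|\le1/2$ for $|u|\ge u_*$. Define $\lambda$ and $\omega>0$ by
\[
\exp(3\lambda)=C_0N,\qquad\omega^2=32\lambda/\kappa^2,
\]
where $C_0>40$ is large enough that $\omega\ge\sqrt2u_*$. To each candidate $b$, attach the linear functional on $\V$
\[
\Phi_b(z)=\frac{\omega^2}{p}\sum_jz_j\cos(\omega\ip{w_j}{b}).
\]
For a fixed unit vector $b$, splitting $b$ into its components along $x$ and orthogonal to $x$ gives
\[
\E\,\Phi_b(z^*)=\omega^2\exp\big(-\omega^2\rho(b,x)^2/2\big)\,\Psi(\omega\ip{b}{x}).
\]
The absolute value of this expectation satisfies the following bounds.
\begin{itemize}
\item If $\rho(b,x)\le\kappa/4$, it is at least $\exp(-\lambda)/4$.
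\item If $\kappa/2<\rho(b,x)\le1/\sqrt2$, it is at most $\exp(-4\lambda)$.
\item If $\rho(b,x)>1/\sqrt2$, it is at most $\omega^2\exp(-\omega^2/4)\le3\exp(-\omega^2/8)\le3\exp(-4\lambda)$.
\end{itemize}
By Lemma~\ref{lem:uniform} with $P=r$ and $G=\omega\sqrt r\|w\|$, width $\tilde O(N^{8/3}r\varepsilon^{-4})$ makes the deviation of $\Phi_b(z^*)$ at most $\exp(-4\lambda)$ for all $b$ and all scales, with probability at least $1-\delta/3$. On that event,
\begin{equation}\label{eq:gap}
|\Phi_b(z^*)|\ge\tfrac15\exp(-\lambda)\ \text{ if }\rho(b,x)\le\tfrac\kappa4,\qquad
|\Phi_b(z^*)|\le4\exp(-4\lambda)\ \text{ if }\rho(b,x)>\tfrac\kappa2.
\end{equation}

We use the barycentric spanner theorem of Awerbuch and Kleinberg \cite{ak}. Given a finite subset of a vector space of dimension at most $N$, one can select at most $N$ of its elements such that every element is a linear combination of them with coefficients in $[-2,2]$. The number of arithmetic operations is polynomial in $N$ and the size of the set. The algorithm applies this to the functionals $\Phi_b$, and the selected candidates form the new list.

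If every selected candidate had $\rho$-distance greater than $\kappa/2$ from $x$, then \eqref{eq:gap} would give
\[
|\Phi_b(z^*)|\le8N\exp(-4\lambda)<\exp(-\lambda)/5
\]
for every candidate $b$. This is false for the candidate found in Step~3. The invariant therefore holds at scale $\kappa/2$.

The three failure probabilities sum to at most $\delta$. Each round starts from at most $N$ vectors and produces $\tilde O(N^2)$ candidates, so the number of operations is as stated.
\end{proof}

\end{document}
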